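# Game-Theoretic Social Distancing Lets a Networked Bivirus SIS Model Approximate Any Flow on a Closed Manifold, with Almost Global Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place the bivirus SIS model with game-theoretic social distancing of Catalano, Paarporn and Gracy at each node of a network and ask how complicated its typical behavior can be. Fix any behavioral parameters, common to all communities, for which the two viruses are perceived as unequally dangerous, infected individuals prefer to distance, and susceptible individuals prefer to distance at some infection level. Given any vector field on a closed manifold, we construct a network in which almost every trajectory converges to a copy of that manifold. Up to a constant change of time scale, the vector field on the copy is arbitrarily $C^1$-close to the given one. The viruses share one undirected contact network and have almost equal healing rates, and the conclusion persists for an open set of rates. In particular, almost every trajectory can be chaotic, whereas the classical bivirus model generically converges to equilibrium from almost every initial state. The network depends on the target and may be large, and the construction takes infection and recovery to be fast compared with imitation.

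**Relevance to Life Sciences.** Waves of strain replacement are usually attributed to mutation, immune memory or seasonality. In our model, a difference in how much two nearly identical strains are feared is enough to sustain such waves, with an essentially arbitrary shape, on a suitably constructed network.

**Mathematical Content.** The proof combines an embedding theorem, a density function, a Lyapunov–Schmidt reduction, monotone comparison and singular perturbation theory.

## 1. Introduction

In the competitive bivirus SIS model, two viruses circulate among connected communities and no host carries both. Its typical behavior is well understood. Ye, Anderson and Liu [2, Theorem 3.6] used monotonicity to show that, for generic rates, almost every trajectory converges to an equilibrium. Gracy, Ye and Anderson [3] showed that monotonicity survives a class of decentralized feedback controls on the healing rates.

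Catalano, Paarporn and Gracy [1] introduced a single-community model in which individuals decide, by imitation, whether to social distance. They classified its equilibria and showed that it is not monotone, so monotone systems theory cannot exclude even chaos. They asked about its limiting behavior, about whether replicator dynamics can introduce limit cycles, and about what a network would add. They also argued that the perception of each virus must be modeled separately.

Behavior is known to cause oscillations in other epidemic models. Frieswijk et al. [4] proved global convergence to a limit cycle in a planar single-virus model. Chaos has been observed numerically when behavioral feedback is combined with seasonal forcing [5, 6].

The present paper treats the networked version of [1]. We keep its payoffs and add no delay, forcing or coordination term. We show that the typical behavior of this system is essentially unrestricted.

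### Paper Contributions

We fix any behavioral parameters that satisfy the standing assumptions of [1] and the inequality $c_{\mathcal D}<2r_2$ (Assumption 1).

i) Every vector field on a closed manifold is realized, up to a constant time scale and an arbitrarily small $C^1$ error, on an invariant manifold of some network. This manifold attracts **almost every initial condition in the whole state space** (Theorem 5.1).

ii) On the attractor, the share of infections caused by virus 2 approximates any prescribed function with values in an explicit admissible range. The dynamics therefore need not have small amplitude.

iii) The viruses can have the same symmetric infection rates and arbitrarily close healing rates. The conclusions persist under small changes of all rates.

iv) For open sets of rates, almost every trajectory approaches a prescribed periodic wave, and for other open sets almost every trajectory is chaotic (Corollary 6.1). If the two risk perceptions are replaced by a suitable common value, the same network converges to an equilibrium (Proposition 6.2).

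Realization theorems go back to Smale [7], who chose the growth functions of a competitive system freely. Related results choose the interactions of a Lotka–Volterra system [8] or the payoffs of a game [9]. Here the payoffs are given, there are two competitors, and only infection and healing rates are chosen.

Several ideas in the proof come from elsewhere. Reconstructing a flow from filters of one signal, and then feeding back a readout, comes from [10, 11, 12]. Lemma 3.1 adapts the expansion and Vandermonde argument of Pachy et al. [13]. Density functions, and their use in blending controllers, are due to Rantzer [14] and Rantzer and Ceragioli [15]. Finite differences of ridge functions are standard in approximation theory [16]. Reductions for similar strains are developed in, for example, [17].

### Paper Outline

Section 2 gives the model. Section 3 treats the share of virus 2 as a control and finds a feedback that produces the target dynamics almost globally. Section 4 builds a network whose coexistence equilibrium implements that feedback. Section 5 proves the main theorem, Section 6 gives consequences, and Section 7 concludes.

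### Notation

We write $[n]=\{1,\dots,n\}$ and denote the all-ones vector by $\mathbf 1$. Vector inequalities are entrywise, and $v\gg0$ means that all entries are positive. The spectral radius is $\rho(\cdot)$. The logit of $z\in(0,1)$ is $\log(z/(1-z))$. A closed manifold is smooth, compact, without boundary and of positive dimension, and it carries a fixed Riemannian metric.

## 2. Model

There are $n$ communities. In community $i$, a fraction $y_i^k$ is infected with virus $k\in[2]$, and $s_i=1-y_i^1-y_i^2$ is susceptible. The shares who distance are $z_i$ among the susceptible and $z_i^k$ among those infected with virus $k$. Distancing multiplies contacts by $q$, and we put $q_z=1-(1-q)z$.

### 2.1. Payoff functions

We use the payoffs of [1] in every community. Distancing costs $c_{\mathcal D}$, and $r_k$ is the perceived risk of virus $k$. The advantage of distancing is $2(r_1y_i^1+r_2y_i^2)-c_{\mathcal D}$ for a susceptible individual, and $c_k-c_{\mathcal D}$ for one infected with virus $k$.

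**Assumption 1.** $0<q<1$, $\ 0<r_1<r_2$, and $0<c_{\mathcal D}<\min\{c_1,c_2,2r_2\}$.

Only $c_{\mathcal D}<2r_2$ is additional to the assumptions of [1]. Without it, susceptible individuals never gain from distancing.

For a share $\theta\in[0,1]$ of virus 2 among the infected, define
$$r(\theta)=(1-\theta)r_1+\theta r_2,\qquad S(\theta)=1-\frac{c_{\mathcal D}}{2r(\theta)}.$$
The increasing function $S$ gives the susceptible fraction at which the two actions are equally attractive. We call $J=[\theta_-,\theta_+]\subset(0,1)$, with $\theta_-<\theta_+$, **admissible** if
$$0<qS(\theta_+)<S(\theta_-).$$

Admissible intervals always exist, because $S(1)>0$. If $qS(1)<S(0)$, every such interval is admissible. This is the case, for example, when $c_{\mathcal D}<2r_1$ and $r_2$ is close to $r_1$.

### 2.2. Coupled evolutionary dynamics

With infection rates $\beta_{ij}^k\ge0$ and healing rates $\delta_i^k>0$, the system is
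$$
\begin{aligned}
\dot y_i^k&=s_i\,q_{z_i}\sum_{j}\beta_{ij}^k\,q_{z_j^k}\,y_j^k-\delta_i^k y_i^k,\\
\dot z_i&=z_i(1-z_i)\big(2(r_1y_i^1+r_2y_i^2)-c_{\mathcal D}\big),\\
\dot z_i^k&=z_i^k(1-z_i^k)(c_k-c_{\mathcal D}).
\end{aligned}\tag{2.1}
$$
Let $\Delta=\{(a,b)\ge0:a+b\le1\}$. The state space $\Gamma=\Delta^n\times[0,1]^{3n}$ and its interior are positively invariant. For $n=1$, (2.1) is system (2.7) of [1]. For $q=1$, its first line is the classical model of [2].

### 2.3. Known results

We use the following facts.

**(F1) Slow manifolds** [18, 19]. Consider a smooth system $x'=\epsilon g(x,y)$, $y'=G(x,y)$. Suppose that $G(x,\bar y(x))=0$, with $\bar y$ smooth and $D_yG$ Hurwitz, for $x$ near a compact set $K$. For any finite $r$ and small $\epsilon$, there is a locally invariant graph $y=\bar y(x,\epsilon)$ over a neighborhood of $K$. It is $C^r$ in $(x,\epsilon)$, and $\bar y(x,0)=\bar y(x)$.

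Moreover, the graph over $K$ has a neighborhood $\mathcal N$, independent of $\epsilon$, with a $C^1$ submersion from $\mathcal N$ to the graph (the projection along stable fibers). It sends any trajectory remaining in $\mathcal N$ to a trajectory on the graph. The two approach each other exponentially, at a rate bounded below independently of $\epsilon$.

**(F2) Normally attracting manifolds** [20]. A compact invariant manifold without boundary is *normally attracting* if the linearized flow contracts its normal bundle exponentially, and exponentially faster than it contracts tangent vectors. Its basin is then open. Every trajectory in the basin converges exponentially to a trajectory on the manifold, which depends continuously on the initial state. In a fixed neighborhood, the maximal invariant set of any $C^1$-close vector field is a $C^1$-close normally attracting manifold with nearly the same rates.

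**(F3) Derivative embedding** [10, Theorem 3]. On a closed $d$-manifold $M$, there is a dense set of smooth pairs $(X,h)$, consisting of a vector field and a function, for which
$$H=(h,Xh,\dots,X^{2d}h):M\to\mathbb R^{2d+1}$$
is an embedding.

**(F4) SIS systems** [2, 21, 22]. An irreducible single-virus SIS system with reproduction number above one has a unique positive equilibrium, which attracts all nonzero states. A classical bivirus system, even with time-dependent rates, preserves the order
$$y\preceq\tilde y\iff y^1\le\tilde y^1\ \text{ and }\ y^2\ge\tilde y^2.$$
If the rates are constant and $y(t_1)$, $y(0)$ are strictly ordered in every coordinate for some $t_1>0$, then $y(t)$ converges to an equilibrium.

## 3. Social distancing driven by the viral composition

Fix an admissible interval $J$ and a pair $(X,h)$ as in (F3), with $h(M)\subset J$. Put $m=2d+1$ and $N=2m$. By admissibility, we can choose distinct numbers $R_1,\dots,R_N$ with
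$$\max\Big\{\frac1q,\frac1{S(\theta_-)}\Big\}<R_i<\frac1{qS(\theta_+)}.\tag{3.1}$$

An isolated community with effective reproduction number $R_iq_{z_i}$ has endemic prevalence
$$Y_i=1-\frac1{R_iq_{z_i}}>0.$$
If virus 2 has share $\theta$ of this prevalence, the logit $\ell_i$ of $z_i$ obeys
$$\dot\ell_i=f_i(\ell_i,\theta):=2r(\theta)Y_i-c_{\mathcal D}=2r(\theta)\Big(S(\theta)-\frac1{R_iq_{z_i}}\Big).\tag{3.2}$$
In this section, $\theta\in J$ is a control shared by the $N$ communities. Note that $f$ is affine in $\theta$ and that $\partial f_i/\partial\ell_i<0$.

By (3.1), $p_i^*:=1/(R_iS(\theta))$ lies in $(q,1)$ for $\theta$ in a neighborhood of $J$. Hence $f_i(\cdot,\theta)$ has a unique zero $\ell_i^*(\theta)$, and $(\ell_i^*)'>0$. At this zero,
$$\lambda_i(\theta):=-\frac{\partial f_i}{\partial\ell_i}=\frac{2r(\theta)S(\theta)}{1-q}\Big(1+q-p_i^*-\frac q{p_i^*}\Big).$$
The map $p\mapsto p+q/p$ takes each value at most twice. Therefore, for each $\theta\in J$, at least $m$ of the numbers $\lambda_i(\theta)$ are distinct.

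Choose a box $Q=[-\ell_0,\ell_0]^N$ with $\ell^*(J)$ in its interior. There is a constant
$$0<\lambda<\min\{c_{\mathcal D}/2,\ c_1-c_{\mathcal D},\ c_2-c_{\mathcal D}\}$$
such that, for all $\theta\in J$,
$$\operatorname{sign}(\ell_i)f_i(\ell_i,\theta)\le-\lambda\quad\text{if }|\ell_i|\ge\ell_0,\tag{3.3}$$
$$\langle \ell-\ell',f(\ell,\theta)-f(\ell',\theta)\rangle\le-\lambda|\ell-\ell'|^2\quad\text{if }\ell,\ell'\in Q.\tag{3.4}$$

The first lemma says that the distancing levels can record the full state of the target system.

**Lemma 3.1.** *For every sufficiently small $\eta>0$, there is a $C^6$ embedding $T:M\to\operatorname{int}Q$ with*
$$\eta\,DT\,X=f(T,h).\tag{3.5}$$

*Proof:* Apply (F1) to $\dot w=\eta X(w)$, $\dot\ell=f(\ell,h(w))$. It gives a solution $T$ of (3.5) that is $C^{m+6}$ in $(w,\eta)$ and equals $\ell^*(h)$ at $\eta=0$. In $C^1(M)$, expand
$$T_i=\sum_{j=0}^{m-1}\eta^jT_{ij}+O(\eta^m).$$
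For $j\ge1$, comparing coefficients in (3.5) gives
$$XT_{i,j-1}=-\lambda_i(h)T_{ij}+\sum_{a\ge2}\frac{\partial_{\ell_i}^af_i(\ell_i^*(h),h)}{a!}\sum_{\substack{j_1+\dots+j_a=j\\ j_1,\dots,j_a\ge1}}T_{ij_1}\cdots T_{ij_a}.$$

Write $h_a=X^ah$ and give $h_a$ weight $a$. By induction, $T_{ij}=P_{ij}(h_0,\dots,h_j)$, where $P_{ij}$ is a polynomial in $h_1,\dots,h_j$, homogeneous of weight $j$, with coefficients smooth in $h_0$. For $j\ge1$, its only linear term is
$$(\ell_i^*)'(h_0)\,(-\lambda_i(h_0))^{-j}\,h_j.$$
Put $\Psi_i=\sum_{j<m}P_{ij}$ and $E_\eta=\operatorname{diag}(1,\eta,\dots,\eta^{m-1})$. Homogeneity gives
$$T=\Psi(E_\eta H)+O(\eta^m)\quad\text{in }C^1(M).$$

At $(\theta,0,\dots,0)$, the Jacobian of $\Psi$ has entries $(\ell_i^*)'(\theta)(-\lambda_i(\theta))^{-j}$, $0\le j<m$. It has rank $m$ by the Vandermonde formula. Also, $\Psi$ is injective on the compact segment $J\times\{0\}$. So $\Psi$ embeds a neighborhood of that segment, and it has a smooth left inverse $\Phi$ defined near $\ell^*(J)$ in $\mathbb R^N$.

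Neither $\Psi$ nor $\Phi$ depends on $\eta$. Consequently,
$$E_\eta^{-1}\Phi(T)=H+O(\eta)\quad\text{in }C^1(M).$$
For small $\eta$ this map is an embedding, and hence so is $T$. $\square$

Fix $\eta$ so small that, in addition, the flow of $\eta X$ expands and contracts tangent vectors at rates at most $\lambda/4$. Put $\Sigma=T(M)$ and $V(\ell)=\operatorname{dist}(\ell,\Sigma)^2$.

We next find a feedback that attracts nearby states to $\Sigma$ and expands a weighted volume in the rest of $Q$.

**Proposition 3.2.** *There are a $C^2$ function $\kappa:\mathbb R^N\to J$, constant outside a compact set, a positive $C^2$ function $\varphi$ near $Q$, and a tube $\mathcal U=\{V<V_0\}$ with closure in $\operatorname{int}Q$, such that $F(\ell):=f(\ell,\kappa(\ell))$ satisfies:*

*i) $\kappa\circ T=h$, so that $F\circ T=\eta\,DT\,X$;*

*ii) $\langle\nabla V,F\rangle\le-2\lambda V$ on $\overline{\mathcal U}$;*

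*iii) $\operatorname{div}(\varphi F)>0$ on $Q\setminus\mathcal U$.*

*Proof:* Choose $V_0$ so small that $\{V<3V_0\}$ is a tubular neighborhood inside $Q$. There, write the point of $\Sigma$ nearest to $\ell$ as $T(\Pi(\ell))$. The map $\Pi$ is $C^5$. Let $\kappa_0:\mathbb R^N\to J$ be a $C^5$ function equal to $h\circ\Pi$ on $\{V\le2V_0\}$.

With $w=\Pi(\ell)$, the vector $\frac12\nabla V=\ell-T(w)$ is normal to $\Sigma$, while $f(T(w),h(w))$ is tangent by (3.5). Thus (3.4) gives, on $\{V\le2V_0\}$,
$$\tfrac12\langle\nabla V,f(\ell,\kappa_0(\ell))\rangle=\langle\ell-T(w),f(\ell,h(w))-f(T(w),h(w))\rangle\le-\lambda V.\tag{3.6}$$

*Steering one point.* Take a smooth cutoff $\chi:\mathbb R^N\to[0,1]$ equal to $1$ on $\overline{\mathcal U}$ and supported in $\{V<2V_0\}$. Fix a trajectory $w(t)$ of $\eta X$. Starting from $b\in Q$, apply the time-dependent feedback
$$\chi\kappa_0+(1-\chi)h(w(t)).$$
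The solution stays in $Q$ by (3.3). It must enter $\{V<2V_0\}$, since otherwise its control would always be $h(w(t))$, and (3.4) would make it converge to $T(w(t))\in\Sigma$. At some time when it lies in $\{V<2V_0\}$, switch to $\kappa_0$. By (3.6), the solution lies in $\mathcal U$ at a later time $t_b>0$.

We have obtained a feedback $\kappa_t^b:\mathbb R^N\to J$, for $0\le t\le t_b$. It is $C^5$ in space, piecewise continuous in time, and always equal to $\kappa_0$ on $\overline{\mathcal U}$. Its flow carries a neighborhood of $b$ into $\mathcal U$ at time $t_b$.

*Averaging.* Take a smooth function $g_0^b\ge0$, compactly supported in that neighborhood, with $g_0^b(b)>0$. Let $g_t^b$ be its pushforward as a density. Then $g_t^b$ is $C^4$ in space, $g_{t_b}^b$ is supported in $\mathcal U$, and
$$\partial_tg_t^b+\operatorname{div}\big(g_t^bf(\cdot,\kappa_t^b)\big)=0.$$
Choose finitely many points $b$ so that $\sum_bg_0^b>0$ on $Q$. Near $Q$, define
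$$\varphi=\sum_b\int_0^{t_b}g_t^b\,dt>0,\qquad \kappa=\frac1\varphi\sum_b\int_0^{t_b}g_t^b\kappa_t^b\,dt .$$
Then $\kappa$ takes values in $J$ and equals $\kappa_0$ on $\overline{\mathcal U}$. This proves i) and ii). Since $f$ is affine in the control,
$$\operatorname{div}(\varphi F)=\sum_b\int_0^{t_b}\operatorname{div}\big(g_t^bf(\cdot,\kappa_t^b)\big)\,dt=\sum_b\big(g_0^b-g_{t_b}^b\big),$$
which is positive on $Q\setminus\mathcal U$. Finally, use a cutoff outside $Q$ to join $\kappa$ to a constant in $J$. $\square$

## 4. Existence and stability of a prescribed coexistence equilibrium

We now make competition between the viruses implement $\kappa$. We call the communities $i\le N$ *core* and the others *auxiliary*. From here on, $z=(z_1,\dots,z_N)$ denotes the core distancing levels. Since $\kappa$ is constant outside a compact set of logits, it is also a $C^2$ function of $z\in[0,1]^N$.

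For fixed $z$, put $p_i=q_{z_i}$ on the core and $p_i=1$ elsewhere, and consider
$$\dot y_i^1=s_ip_i(By^1)_i-y_i^1,\qquad \dot y_i^2=s_ip_i(By^2)_i-y_i^2/\tau_i .\tag{4.1}$$
As in [1], an equilibrium is *unilateral* if exactly one virus is present. We call it *invadable* if the linearized equation of the absent virus has a positive eigenvalue.

**Proposition 4.1.** *For every $\varepsilon_1\in(0,1)$, there are $n>N$, a symmetric irreducible nonnegative matrix $B$, and numbers $\tau_i$ such that:*

*i) $|\tau_i-1|<\varepsilon_1$ for all $i$, and $\sum_jB_{ij}<\varepsilon_1$ for $i>N$.*

*ii) For every $z\in[0,1]^N$, system (4.1) has two unilateral equilibria, both invadable, and exactly one coexistence equilibrium $\bar y(z)$. The latter is smooth in $z$ and has a nonsingular Jacobian.*

*iii) For $i\le N$, $(\bar y_i^1,\bar y_i^2)$ is within $\varepsilon_1$ of $((1-\kappa)Y_i,\kappa Y_i)$ in $C^1([0,1]^N)$. For all $i\le n$, the share $\bar y_i^2/(\bar y_i^1+\bar y_i^2)$ is uniformly within $\varepsilon_1$ of $\kappa$.*

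*Proof:* **Step 1: the network.** Let the core block of $B$ be $\operatorname{diag}(R_1,\dots,R_N)$. Each auxiliary node $a$ has a vector $b_a\gg0$ in $\mathbb R^N$, and its only links are
$$B_{ai}=B_{ia}=\mu\,(b_a)_i,\qquad i\le N.$$
Two auxiliary nodes, labeled $+$ and $-$, have $b_\pm=\mathbf 1$. The others form a set $\mathcal A$. Set
$$\tau_i=1\ \ (i\le N),\qquad \tau_\pm=1\pm\alpha,\qquad \tau_a=1+\alpha^2e_a\ \ (a\in\mathcal A).$$
We will choose the vectors $b_a$ first, then $\mu>0$ and the numbers $e_a$, and finally $\alpha>0$.

Since $qR_i>1$, each virus alone has a positive equilibrium. Let $\bar Y(z)\in\mathbb R^n$ be that of virus 1, with core part $\bar Y_c$. At $\mu=0$, the equilibrium $(Y(z),0)$ is nondegenerate, and its continuation to small $\mu>0$ is positive. Hence $\bar Y_c\to Y$ in $C^1([0,1]^N)$ as $\mu\to0$. At an auxiliary node,
$$1-\bar Y_a=\frac1{1+L_a},\qquad L_a:=\mu\,b_a^\top\bar Y_c .$$
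Write $L_0=L_+=L_-$ and $\psi(x)=x^2/(1+x)$, and define
$$\Theta(z)=\frac{(1+L_0)^2}{2L_0^3}\sum_{a\in\mathcal A}e_a\psi(L_a).\tag{4.2}$$
Step 3 will show that $\Theta$ is the limiting share of virus 2.

**Step 2: making $\Theta$ approximate $\kappa$.** The map $z\mapsto Y(z)$ is a diffeomorphism onto a box in the open positive orthant. Choose a polynomial $P$ such that $P(Y(z))$ is $C^1$-close to $\kappa(z)$.

The powers $(b^\top Y)^D$ with $b\gg0$ span the homogeneous polynomials of degree $D$. Indeed, a linear functional annihilating them gives a polynomial in $b$ that vanishes on an open set, so the functional is zero. Thus $2(\mathbf 1^\top Y)^3P(Y)$ is a finite sum of terms $C(b^\top Y)^D$ with $b\gg0$ and $D\ge3$.

For each such term, add $D$ nodes to $\mathcal A$, indexed by $j\in[D]$, with
$$b_a=jb,\qquad e_a=\frac{C\mu^{3-D}}{D!}(-1)^j\binom Dj .$$
Since $\psi(x)=\sum_{l\ge2}(-x)^l$ near zero, the finite difference formula gives
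$$\frac1{D!\,\mu^D}\sum_{j=1}^D(-1)^j\binom Dj\psi(j\mu x)\longrightarrow x^D\qquad(\mu\to0),$$
in $C^1$ on bounded sets. Therefore $\Theta\to P(Y)$ in $C^1([0,1]^N)$.

Fix $P$ and then $\mu$ so that $\Theta$ is as close to $\kappa$, and $\bar Y_c$ as close to $Y$, as iii) requires. We also arrange that $0<\Theta<1$ and that the row sum bound in i) holds.

**Step 3: reduction to a scalar equation.** For $\theta\in[0,1]$, consider unknowns $v^1,v^2\in\mathbb R^n$ and $\gamma\in\mathbb R$. Put
$$u_i=p_i\big(1-(1-\theta)v_i^1-\theta v_i^2\big),\qquad A=\operatorname{diag}(u)B,\qquad g=1-(1-\theta)\gamma,$$
and impose
$$v^1=(1+\theta\gamma)Av^1,\qquad v^2=g\operatorname{diag}(\tau)Av^2,\qquad v_1^1=v_1^2.\tag{4.3}$$
Coexistence equilibria correspond exactly to positive solutions with $\gamma=0$ and $0<\theta<1$, through $y^1=(1-\theta)v^1$ and $y^2=\theta v^2$.

At $\alpha=0$, (4.3) has the solution $(\bar Y,\bar Y,0)$, and $A\bar Y=\bar Y$. Let $(\hat v^1,\hat v^2,\hat\gamma)$ lie in the kernel of its linearization. Put $\xi=(1-\theta)\hat v^1+\theta\hat v^2$ and $\xi'=\hat v^2-\hat v^1$. Then
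$$\big(A-I-\operatorname{diag}(p_i(B\bar Y)_i)\big)\xi=0,\qquad (A-I)\xi'=\hat\gamma\bar Y,\qquad \xi_1'=0 .$$
The first matrix is Metzler and maps $\bar Y$ to a strictly negative vector. It is therefore Hurwitz, and $\xi=0$. Pairing the second equation with the left Perron vector of $A$ gives $\hat\gamma=0$. Then $\xi'$ is a multiple of $\bar Y$, so $\xi'=0$.

The implicit function theorem now gives a smooth, locally unique, positive branch of solutions, for all $(\theta,z)\in[0,1]^{N+1}$ and small $\alpha$.

Let $W_i=u_i(Bv^1)_i(Bv^2)_i$. Substituting (4.3) into the symmetry identity $(v^1)^\top Bv^2=(v^2)^\top Bv^1$ yields
$$\gamma\sum_iW_i=g\sum_i(\tau_i-1)W_i.\tag{4.4}$$
The nodes $\pm$ receive the same inputs $I_k:=(Bv^k)_\pm$, and (4.3) gives
$$1/u_\pm=1+(1-\theta)(1+\theta\gamma)I_1+\theta g(1\pm\alpha)I_2 .$$
Hence $u_+-u_-=-2\alpha\theta gI_2u_+u_-$, and
$$\sum_i(\tau_i-1)W_i=\alpha^2\Big(\sum_{a\in\mathcal A}e_aW_a-2\theta g\,u_+u_-I_1I_2^2\Big).$$
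At $\alpha=0$ we have $W_a=\psi(L_a)$, $I_1=I_2=L_0$ and $u_\pm=1/(1+L_0)$. By (4.2) and (4.4), $\gamma=\alpha^2G(\theta,z,\alpha)$ for a smooth function $G$ with
$$G(\theta,z,0)=C_0(z)\big(\Theta(z)-\theta\big),\qquad C_0(z)>0 .$$

For small $\alpha>0$, it follows that
$$\partial_\theta\gamma<0,\qquad \gamma|_{\theta=0}>0>\gamma|_{\theta=1}.$$
The unique zero of $\gamma$ tends to $\Theta$ in $C^1$ as $\alpha\to0$, and $v^1,v^2\to\bar Y$ in $C^1$. This defines $\bar y(z)$ and gives i) and iii).

**Step 4: the remaining claims in ii).** At $\theta=0$, $v^1$ is the equilibrium of virus 1 alone. Since $v^2\gg0$, (4.3) gives $\rho(\operatorname{diag}(\tau)A)=1/(1-\gamma)>1$, so virus 2 invades. At $\theta=1$, we similarly obtain $\rho(A)=1/(1+\gamma)>1$, so virus 1 invades.

A kernel vector of the Jacobian at $\bar y(z)$ gives a tangent vector to the branch, at fixed $z$ and $\alpha$, along which $\gamma$ has zero derivative. Since $\partial_\theta\gamma\ne0$, this vector is zero.

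For uniqueness, take any sequence of coexistence equilibria with $\alpha\to0$ and $z$ convergent. They are strictly positive by irreducibility. The equation for $y_1^1$ gives $s_1\le1/(qR_1)<1$. Every limit point of $y^1+y^2$ is thus a nonzero single-virus equilibrium, and so equals $\bar Y$.

Put $\theta=y_1^2/(y_1^1+y_1^2)$. The corresponding $v^1,v^2$ are Perron vectors of matrices tending to the irreducible matrix $\operatorname{diag}(p_i(1-\bar Y_i))B$, and their first entries tend to $\bar Y_1$. Hence both tend to $\bar Y$, and the equilibria eventually lie on the branch. This proves uniqueness for small $\alpha$, uniformly in $z$. $\square$

Fix such a network. The next lemma shows that $\bar y(z)$ attracts globally and is tracked when the rates change slowly, however rare either virus is initially.

**Lemma 4.2.** *i) The equilibrium $\bar y(z)$ has a Hurwitz Jacobian and attracts every solution of (4.1) with $y(0)\gg0$.*

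*ii) For every $\omega>0$ there are $t_*,\omega'>0$ with the following property. Let $y(t)$ solve a classical bivirus system with time-dependent rates, with $y(0)\gg0$. Suppose that, for each large $t$, the rates on $[t-t_*,t]$ are within $\omega'$ of those of (4.1) at some $z(t)\in[0,1]^N$. Then $|y(t)-\bar y(z(t))|<\omega$ for all large $t$.*

*Proof:* We first find $t_1>0$ and $\nu_0\in(0,1/2)$ such that, for $k\in[2]$ and $0<\nu\le\nu_0$,
$$y^k(0)\ge\nu\mathbf 1\ \Longrightarrow\ y^k(t_1)\ge2\nu\mathbf 1,\tag{4.5}$$
whenever the rates on $[0,t_1]$ are sufficiently close to those of some system (4.1).

Take $k=2$. By (F4), it suffices to start at $y_\nu^+=((1-\nu)\mathbf 1,\nu\mathbf 1)$. The equations for $(y^1,y^2/\nu)$ extend smoothly to $\nu=0$. At $\nu=0$ and with constant rates, $y^1$ decreases to $\bar Y(z)$, uniformly in $z$ by Dini's theorem. By invadability, every entry of the second component then tends to infinity, uniformly in $z$. Choose $t_1$ so that these entries all exceed $3$. Continuous dependence gives (4.5). The case $k=1$ is the same, with $y_\nu^-=(\nu\mathbf 1,(1-\nu)\mathbf 1)$.

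i) By (4.5) and (F4), the solutions from $y_\nu^\pm$ converge to equilibria. These limits are ordered. Virus 2 is present in the upper one and virus 1 in the lower one, so both are coexistence equilibria and equal $\bar y(z)$. Every positive state lies between $y_\nu^-$ and $y_\nu^+$ for small $\nu$, so comparison gives attraction and stability.

The Jacobian is similar to a Metzler matrix, so its spectral abscissa is an eigenvalue. This eigenvalue is nonpositive by stability and nonzero by Proposition 4.1.

ii) By i) and compactness, there is $t_2$ such that, for every $z$, solutions of (4.1) starting between $y_{\nu_0}^-$ and $y_{\nu_0}^+$ are within $\omega/2$ of $\bar y(z)$ from time $t_2$ on. Put $t_*=t_1+t_2$.

For small $\omega'$, iterating (4.5) shows that the time-dependent solution lies between $y_{\nu_0}^-$ and $y_{\nu_0}^+$ at all large multiples of $t_1$. For large $t$, one such time lies in $[t-t_*,t-t_2]$. From that time on, compare the solution with that of (4.1) at $z(t)$. Continuous dependence proves the claim if $\omega'$ is small enough. $\square$

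## 5. Almost global realization of arbitrary dynamics

Our main result is the following.

**Theorem 5.1.** *Fix behavioral parameters satisfying Assumption 1 and an admissible interval $J$. Let $X$ be a $C^1$ vector field on a closed manifold $M$, let $h:M\to J$ be continuous, and let $\varepsilon>0$. Then there are $n$ and rates with a connected contact graph, satisfying*
$$\beta_{ij}^1=\beta_{ij}^2=\beta_{ji}^1,\qquad |\delta_i^2/\delta_i^1-1|<\varepsilon\qquad(i,j\in[n]),$$
*together with a $C^1$ embedding $\iota:M\to\Gamma$, a constant $\eta>0$ and a $C^1$ vector field $\tilde X$ on $M$, such that:*

*i) $\|\tilde X-X\|_{C^1}<\varepsilon$, and $\iota$ maps solutions of $\dot w=\eta\tilde X(w)$ to solutions of (2.1).*

*ii) At $\iota(w)$, both viruses are present in every community, and*
$$\Big|\frac{y_i^2}{y_i^1+y_i^2}-h(w)\Big|<\varepsilon\qquad(i\in[n]).$$

*iii) The manifold $\iota(M)$ is normally attracting, and its basin has full Lebesgue measure in $\Gamma$. Thus almost every solution of (2.1) converges exponentially to a solution $\iota(w(t))$.*

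*Statements i)–iii) remain true, with perturbed $\iota$ and $\tilde X$, for all nonnegative rates sufficiently close to these, whether symmetric or not.*

*Proof:* By smoothing and (F3), we may replace $(X,h)$ by a pair as in Section 3, with an error below $\varepsilon/2$. Take $\eta,T,\kappa,F,\varphi,\mathcal U$ from that section, and take the network of Proposition 4.1 with $\varepsilon_1<qc_{\mathcal D}/(8r_2)$. Set
$$\beta_{ij}^k=\delta B_{ij}/q,\qquad \delta_i^1=\delta,\qquad \delta_i^2=\delta/\tau_i .$$
We choose $\varepsilon_1$ small, then a radius $\omega$ small, and then $\delta$ large.

Let $\zeta$ collect the variables $z_a$ for $a>N$ and all the variables $1-z_i^k$. When $\zeta=0$, the epidemic equations in the fast time $\delta t$ are exactly (4.1).

**Step 1: $\zeta\to0$ along every interior trajectory.** Assumption 1 gives $z_i^k\to1$. At an auxiliary node, $\tau_a<2$, so
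$$\frac{d}{dt}(y_a^1+y_a^2)\le\delta\Big(\frac{\varepsilon_1}q-\frac{y_a^1+y_a^2}2\Big).$$
Eventually $y_a^1+y_a^2<c_{\mathcal D}/(4r_2)$. The advantage of distancing is then below $-c_{\mathcal D}/2$, so $z_a\to0$.

**Step 2: every interior trajectory follows the slow manifold.** By Lemma 4.2 i), the equilibria $\bar y(z)$ continue, with Hurwitz Jacobian, to a neighborhood of $K=[0,1]^N\times\{0\}$ in $(z,\zeta)$-space. Apply (F1) with small parameter $1/\delta$. Let $\mathcal N$ be the resulting neighborhood and $\Pi_f$ the fiber projection.

The speeds of the behavioral variables are bounded independently of $\delta$, so they are $O(1/\delta)$ in the fast time. By Step 1 and Lemma 4.2 ii), for large $\delta$ every interior trajectory eventually remains in $\mathcal N$. It then approaches its projected trajectory at a rate at least $C_1\delta$, with $C_1>0$ independent of $\delta$.

The projected trajectory has all its behavioral coordinates in $(0,1)$. To see this, note that the hyperplanes on which such a coordinate equals $0$ or $1$ are invariant on the slow manifold. A coordinate outside $(0,1)$ would therefore stay outside. But the original trajectory approaches these hyperplanes at an exponential rate bounded independently of $\delta$. For large $\delta$, this contradicts convergence at rate $C_1\delta$.

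We may therefore write the projected dynamics, for $0\le\zeta_j\le\omega$, as
$$\dot\ell=\hat F(\ell,\zeta),\qquad \dot\zeta_j=-\zeta_j(1-\zeta_j)\,a_j(\ell,\zeta).\tag{5.1}$$
Here $a_j\ge\lambda$, and the $a_j$ are bounded in $C^1$ uniformly for large $\delta$. By (3.2), Proposition 4.1 iii) and (F1), our choices make $\hat F(\cdot,\zeta)$ as close to $F$ in $C^1(\mathbb R^N)$ as we wish. In particular:

- by (3.3), $\ell$ eventually enters $Q$ and remains there;
- by Proposition 3.2 ii), $\ell$ cannot leave $\mathcal U$ once it has entered.

**Step 3: the attractor.** Under $F$, the manifold $\Sigma$ has normal contraction rate at least $\lambda$ and tangential rates at most $\lambda/4$. By (F2), $\hat F(\cdot,0)$ has a nearby normally attracting manifold $\hat\Sigma$. It is the maximal invariant set in $\overline{\mathcal U}$, because $V$ still decreases strictly there outside a thin tube in which (F2) applies.

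Let $\hat T$ be the inverse of $\Pi|_{\hat\Sigma}$, where $\Pi$ is the projection in Proposition 3.2. Then $\hat T$ is $C^1$-close to $T$. Define
$$\tilde X=\eta^{-1}D\Pi(\hat T)\,\hat F(\hat T,0).$$
This field is $C^1$-close to $\eta^{-1}D\Pi(T)F(T)=X$. Let $\iota(w)$ be the point of the slow manifold over $(\hat T(w),0)$. This proves i). Statement ii) follows from $\kappa\circ T=h$ and Proposition 4.1 iii).

The manifold $\iota(M)$, the face $\zeta=0$ of the slow manifold, and the slow manifold itself are nested and locally invariant. Along $\iota(M)$, the normal linearization is therefore block triangular. Its blocks contract at rates at least $\lambda/2$, $\lambda$ and $C_1\delta$, while the tangential rates are below $\lambda/3$. So $\iota(M)$ is normally attracting for the full system.

**Step 4: the exceptional set has measure zero.** If a solution of (5.1) enters $\mathcal U$, its limit set is a compact invariant subset of $\overline{\mathcal U}\times\{0\}$, and hence lies in $\hat\Sigma\times\{0\}$. It remains to consider
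$$\mathcal B=\{(\ell,\zeta):\ 0<\zeta_j\le\omega\text{ for all }j,\ \ \ell(t)\in Q\setminus\mathcal U\text{ for all }t\ge0\}.$$

Use logit coordinates for the $\zeta_j$ as well. In these $3n$ coordinates, the vector field (5.1) is bounded. Its divergence with respect to the density $\varphi(\ell)$ is
$$\frac{\operatorname{div}_\ell(\varphi\hat F)}{\varphi}-\sum_j\zeta_j(1-\zeta_j)\frac{\partial a_j}{\partial\zeta_j}.$$
The set $Q\setminus\mathcal U$ is compact, and the sum is $O(\omega)$. By Proposition 3.2 iii), our choices make this divergence at least some $C_2>0$ on $\mathcal B$.

Let $E\subset\mathcal B$ be compact in logit coordinates, and let $E_t$ be its image at time $t$. Liouville's formula and the bound on the vector field give
$$e^{C_2t}\int_E\varphi\ \le\ \int_{E_t}\varphi\ \le\ C_E(1+t)^{3n}\qquad(t\ge0).$$
So $E$ has measure zero. Since $\mathcal B$ is closed in logit coordinates, it has measure zero too.

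An interior trajectory that does not converge to $\iota(M)$ lies in $\Pi_f^{-1}(\mathcal B)$ at some integer time. This set is null because $\Pi_f$ is a $C^1$ submersion. Its preimages under the integer-time flow maps are null, and so is $\partial\Gamma$. Together with (F2), this proves iii).

**Step 5: nearby rates.** Perturb the normalized rates $\beta_{ij}^k/\delta$ and $\delta_i^k/\delta$. Step 1 has a strict margin, and Lemma 4.2 ii) already allows such perturbations. In (F1), treat them as additional slow variables with zero speed. The reduced field (5.1) then depends continuously on them in $C^1$, and Steps 2–4 apply unchanged. $\square$

**Remark 5.2** [Almost global]. The word "almost" cannot be removed, even for interior initial states. Suppose that the basin contained $\operatorname{int}\Gamma$. Contract $\iota(M)$ along straight lines to an interior point, and compose with the continuous map in (F2) that assigns the limiting trajectory. This would contract the closed manifold $M$ within itself, which is impossible.

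## 6. Waves, chaos and the role of perception

**Corollary 6.1.** *Fix behavioral parameters satisfying Assumption 1. Each of the following holds for some $n$ and a nonempty open set of rates.*

*i) Almost every trajectory converges to one limit cycle. Along the cycle, the share of virus 2 follows any prescribed continuous periodic profile with values in an admissible interval, up to a time scale and a prescribed error.*

*ii) Almost every trajectory converges to one transitive hyperbolic attractor, and is equidistributed with respect to an invariant measure of positive entropy.*

*Proof:* For i), apply Theorem 5.1 to the unit vector field on a circle.

For ii), let $X$ be the suspension of a hyperbolic automorphism of the two-torus. By structural stability, $\tilde X$ is a transitive Anosov field for small $\varepsilon$. Normal attraction then makes $\iota(M)$ a transitive hyperbolic attractor of the polynomial system (2.1). By Bowen and Ruelle [23], almost every point in the basin of such an attractor of a $C^2$ flow is equidistributed with respect to its SRB measure, which has positive entropy. $\square$

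The difference between $r_1$ and $r_2$ is what drives these examples.

**Proposition 6.2.** *Fix $\theta_0\in J$. The rates in Theorem 5.1 can be chosen with the following additional property. If $r_1$ and $r_2$ are both replaced by $r(\theta_0)$, with everything else unchanged, then all interior trajectories converge to a single coexistence equilibrium.*

*Proof:* Steps 1 and 2 of the preceding proof still apply. By Proposition 4.1 iii), $\hat F$ is now $C^1$-close to $f(\cdot,\theta_0)$. By (3.3) and (3.4), $Q$ is absorbing and positively invariant, and the flow of $\hat F(\cdot,0)$ is a strict contraction there. Its only nonempty compact invariant subset is one equilibrium. Every projected trajectory has its limit set in $Q\times\{0\}$, so it converges to that equilibrium. $\square$

**Remark 6.3** [Epidemiological interpretation]. The mix of strains sets the perceived danger. Communities respond at different speeds, so their distancing levels retain a memory of the mix. Those levels in turn determine which strain is favored. When $c_{\mathcal D}<2r_1$, an arbitrarily small gap $r_2-r_1>0$ suffices, on a suitable network, for the share of virus 2 to swing chaotically between less than 1% and more than 99%.

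## 7. Conclusion

With the payoffs of [1], the networked bivirus model can approximate any flow on a closed manifold and make it the limiting behavior of almost every trajectory. No analogue of the generic convergence theorem of [2] can therefore hold over all networks, even for undirected contacts and nearly identical viruses.

The result is an existence theorem. It uses $4d+2$ core communities for a $d$-dimensional target, but the number of auxiliary communities depends on the target and the accuracy. The auxiliary communities have low prevalence, the time scales are widely separated, and the open set of rates may be very small. We make no claim about the single-community model. Natural next questions are how few communities can support a chaotic attractor, and which conditions on a given network restore convergence.
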